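\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\title{Committing Compute to Safety Before the Danger Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Rules that move an AI lab's compute into safety research are written before anyone knows where the danger lies or what the research yields. This paper prices that ignorance in the allocation model of \citet{gan2026a}. Suppose customers fund all extra safety, returns diminish, and the knowledge bought by a marginal forgone service grows no faster than cumulative services. Then one rule with no risk parameter is at least as safe, under every hazard and every such technology, as a fully informed regulator with service budget $B$. It withholds the fraction $\min\{1,B/J(t)\}$ of current services, where $J(t)$ is cumulative unregulated services. It costs $B[1+\log(1/b)]$, where $b$ is the budget's share of takeoff-period services. No customer-funded rule gives this guarantee for less, even if it knows the technology, monitors hazard as it occurs, and randomizes. The problem is solved exactly for every convex bound on the growth of yields. A second theorem lets the informed regulator also slow capability research. It concerns small budgets with proportional deadlines, under growth conditions and without capability spillovers. An initial pause followed by a declining safety share then matches that regulator, apart from exposure during the pause, using a constant multiple of the deadline. If customers can use freed compute, its cost is optimal to leading order among fixed plans with comparable delay.
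\end{abstract}

\section{Introduction}

Proposals for frontier AI would reserve a fixed share of compute for safety research \citep{aifutures2026}. The best allocation depends on which capabilities are dangerous, how productive safety research is, and how quickly its returns run out. None of these has been measured. Can a regulator who knows none of them promise as much safety as one who knows them all, and what does the promise cost?

This paper studies the question in the model of \citet{gan2026a}, where capability research, safety research and customers compete for a growing stock of compute. Policies are priced in the services customers lose. Gan examines commitment numerically, for constant shares, one hazard profile and thirteen safety technologies. He finds that it costs little unless safety work also advances capability. Here the hazard functions are arbitrary, the technologies form an infinite-dimensional class, and the informed benchmark may change its allocation at every instant.

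The first result solves the problem exactly when customers pay (Theorem~\ref{thm:main}). The regulator needs to know only that returns diminish and that the marginal yield of safety spending obeys a convex growth bound. In the leading case the bound is cumulative services $J(t)$, and the rule withholds the fraction
\[
\min\{1,\;B/J(t)\}
\]
of current services. At every date it has built at least as much safety knowledge as any customer-funded plan costing $B$, whatever the technology in the class. So it is at least as safe under every hazard. It costs $1+\log(1/b)$ times $B$, where $b$ is the share of takeoff-period services that $B$ represents.

The second result is that this cost cannot be reduced. No customer-funded rule gives the guarantee for less, even if it is told the technology and observes each hazard on reaching it. Any cheaper schedule fixed in advance has a worst-case regret of 100 percentage points (Corollary~\ref{cor:regret}). A constant share needs the factor $1/b$ in place of $1+\log(1/b)$.

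The third result lets the informed regulator use both funding sources, subject to a budget and a deadline (Theorem~\ref{thm:both}). It assumes no spillovers, bounded growth of safety productivity and a growth condition on services, and it is asymptotic as the budget and deadline shrink together. One plan again matches the informed regulator, apart from the hazard of waiting at the starting capability. It pauses first, for a constant multiple of the deadline, and then charges customers on a declining schedule. Every fixed plan with this guarantee must begin with a pause. When customers can use freed compute, the least cost among plans with comparable delay is $B^+\log(1/b)$ to leading order. The coefficient $B^+$ is explicit in the budget, the deadline and Gan's finishing premium.

All thirteen of Gan's technologies, including those with spillovers, fall under the leading case of Theorem~\ref{thm:main} (Proposition~\ref{prop:scenario}). At his baseline budget the guarantee multiplies the cost by 3.16, to about 1.2 percent of five-year services.

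The closest methods come from online optimization. \citet{balseiro2023} allocate a budget over identically distributed requests with an unknown horizon. Their spending target falls like $1/t$ and gives a logarithmic guarantee, which they show to be nearly optimal. The shape of the leading rule is therefore not new. Logarithmic ratios also arise in one-way trading \citep{elyaniv2001}. \citet{lin2019} extend that problem to concave revenues by keeping pace with the hindsight optimum. This paper borrows that idea, and the lower bound in Theorem~\ref{thm:main} adapts their stopping argument. All these algorithms observe current returns before acting. What is new here is that a schedule which never observes returns is exactly optimal for a whole class of concave returns that change over time. Serving many concave objectives with one allocation is the theme of \citet{goel2006}, and measuring ignorance in extra resources follows \citet{sleator1985}.

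Within the economics of AI risk, \citet{koh2026} derive a speed limit with the best worst-case guarantee over ways of learning about harm. \citet{cotton2015} argues that uncertainty about when a risk arrives favors early work. \citet{gan2026b} asks when a risk ceiling and a deadline can both be kept, with known hazards and an unknown level of productivity. The plan in Theorem~\ref{thm:both} is a variant of his learn-then-replay policy. He also shows that slowing down backfires when safety research is unproductive, a fact used in Theorem~\ref{thm:main}(c).

\section{The commitment problem}\label{sec:model}

The model is that of \citet{gan2026a}, with the hazard and the safety technology left unspecified.

\subsection{Compute, capability and plans}

The shares $x,s,i$ of the compute stock $e^{Gt}$ go to capability research, safety research and customers, and sum to one. Capability starts at zero and follows
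\[
\dot F=\phi(F)\,(xe^{Gt})^\varepsilon,\qquad G>0,\quad 0<\varepsilon<1,
\]
with $\phi$ continuous and positive. Completion is the date $T$ at which $F$ reaches one. The \emph{reference} uses positive constant shares $(x_0,s_0,i_0)$. It has path $F_0(t)$, arrival dates $t_0(F)$, pace $u_0(F)$ and completion date $T_0$.

A \emph{plan} is a measurable path of nonnegative shares with $x\le x_0$ and $s\ge s_0$ that completes in finite time. Put $\gamma=\varepsilon G$ and $m=(x/x_0)^\varepsilon$. Separating variables gives
\begin{equation}
\dot F=u_0(F)\,m\,e^{\gamma[t-t_0(F)]},\qquad
\int_0^T(1-m)e^{\gamma t}\,dt=\int_{T_0}^Te^{\gamma t}\,dt.
\label{eq:clock}
\end{equation}
The plan's \emph{delay} is $\sup_{t\le T}[t-t_0(F(t))]$, the most by which any milestone is late.

\subsection{Services and their cost}

Discounted services flow at the rate $e^{\kappa t+\mu F/2}\sqrt{\min\{i,\bar\imath\}}$, where $\kappa>0$, $\mu\ge0$, and $\bar\imath\ge i_0$ is the largest share customers can use. After completion they receive the share $i_c=\min\{\bar\imath,1-s_0\}$ under every plan. The \emph{cost} $C$ of a plan is its total shortfall of services against the reference. On the reference path, write
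\[
p(t)=\sqrt{i_0}\,e^{\kappa t+\mu F_0(t)/2},\qquad J(t)=\int_0^tp(v)\,dv,\qquad \bar J=J(T_0).
\]
The informed regulator's budget is $B=b\bar J$, with $0<b<1$.

\subsection{What the regulator does not know}

Safety knowledge is
\begin{equation}
S(t)=e^{-\delta F(t)}\int_0^tg\big(v,F(v),s(v)\big)\,dv.
\label{eq:knowledge}
\end{equation}
The learning function $g\ge0$ is measurable, locally bounded and nondecreasing in $s$. The rate $\delta\ge0$ measures how knowledge loses value as models improve. Gan's baseline has $\delta=0$ and a concave $g$ that depends on $s$ alone. Safety work may also advance capability, so that the research input is $x+\chi s$, normalized to leave the reference path unchanged. The spillover rate satisfies $0\le\chi\le x_0/(1-s_0)$. Equation~\eqref{eq:clock} describes $\chi=0$. A \emph{technology} is a triple $(g,\delta,\chi)$.

The probability of catastrophe is $1-e^{-H}$, where
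\begin{equation}
H=\int_0^T\big[h(F)+k(F)\dot F\big]e^{-S}\,dt+\Phi e^{-S(T)}.
\label{eq:hazard}
\end{equation}
State risk $h$ and step risk $k$ are arbitrary bounded, measurable, nonnegative functions. The constant $\Phi\ge0$ is danger after completion. A \emph{state} consists of a technology and a hazard $(h,k,\Phi)$. The informed regulator knows the state, while the committing regulator must use one rule for all states.

\section{What to commit to when customers pay}\label{sec:customers}

A plan is \emph{customer-funded} if every milestone keeps its reference date. It is described by its \emph{levy} $c(t)\in[0,1]$, the fraction of reference services withheld at date $t$. The shares and the cost are
\begin{equation}
i=i_0(1-c)^2,\qquad s=s(c)=s_0+\frac{i_0\,c(2-c)}{1-\chi},\qquad x=x_0-\chi(s-s_0),\qquad C=\int_0^{T_0}pc\,dt.
\label{eq:levy}
\end{equation}
The commitment is to the levy and the dates. If safety work advances capability, the lab keeps the dates by moving further compute from research to safety. So the cost of a levy is the same in every state.

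The levy raises the learning rate in \eqref{eq:knowledge} by
\[
Y(t,c)=g\big(t,F_0(t),s(c)\big)-g\big(t,F_0(t),s_0\big).
\]
The ratio $Y_c/p$ is the \emph{marginal yield}: the learning bought by one more unit of forgone services. Some restriction on it is needed. If all learning could fall in one unknown week, only a permanent full levy would be sure to match the informed regulator.

A technology \emph{obeys the growth bound} $w$ if
\begin{equation}
Y(t,c)=p(t)\,w\big(J(t)\big)\int_0^cf(t,y)\,dy
\label{eq:bound}
\end{equation}
for some $f\ge0$ that is nonincreasing in both arguments on $(0,T_0]\times(0,1]$. In words, the marginal yield does not rise with the levy, and it grows no faster over time than $w(J(t))$. Its level and curvature are unrestricted, and it may collapse at any date. A \emph{convex bound} is a convex function $w$ on the real line that is zero on $(-\infty,0]$ and positive on $(0,\infty)$.

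The leading case is $w(z)=z$ for $z>0$. Since $p$ grows at least at the rate $\kappa$, so does $J$. Hence this case covers every technology that is concave in $s$ and whose marginal product grows along the reference path at a rate of at most $2\kappa$.

Let $H_0$ be reference hazard, and let $H^*$ be the infimum of hazard over levies costing at most $B$. Both depend on the state. For $0<\rho\le1$, a rule \emph{secures the fraction} $\rho$ if
\begin{equation}
H\le H_0^{1-\rho}(H^*)^{\rho}
\label{eq:secure}
\end{equation}
in every state whose technology obeys $w$. It then achieves at least the fraction $\rho$ of the informed reduction in log hazard. At $\rho=1$ it is at least as safe as the informed regulator.

The lower bound allows more than a schedule fixed in advance. A \emph{monitoring rule} is a customer-funded rule that is told the technology at the start and may randomize. Its levy at date $t$ may also depend on $h$ and $k$ at all capabilities reached so far. For such a rule, the left side of \eqref{eq:secure} is an expectation.

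Three steps lead to the solution.

\emph{Step 1: measure time in services.} On the scale $z=J(t)$, the budget pays for a full levy over any stretch of length $B$.

\emph{Step 2: find the hardest technology.} Suppose the marginal yield equals $w(z)$ at every levy and the danger arrives at $z$. The informed regulator spends everything on the stretch $[z-B,z]$. If the danger comes slightly later, the stretch slides forward, and knowledge rises at the rate $w(z)-w(z-B)$. To be ready at every $z$, a rule must keep up. Since the yield is rising, the cheapest way is to match that rate exactly.

\emph{Step 3: show that other technologies are easier.} Under diminishing returns the informed regulator uses a lower levy over a longer stretch. Convexity of $w$ implies that sliding this longer stretch forward gains no more than the rule of Step 2 produces.

\begin{theorem}[The exact cost of commitment when customers pay]\label{thm:main}
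Let $w$ be a convex bound, let $0<\rho\le1$, and define
\begin{equation}
c^*(z)=1-\frac{w(z-B)}{w(z)},\qquad B_w=\int_0^{\bar J}c^*(z)\,dz.
\label{eq:rule}
\end{equation}
\begin{itemize}
\item[(a)] The levy $\rho\,c^*(J(t))$ secures the fraction $\rho$ and costs $\rho B_w$. At $\rho=1$ it gives at least as much knowledge at every date as any levy costing at most $B$, under every technology that obeys $w$.
\item[(b)] Every monitoring rule that secures the fraction $\rho$ has expected cost at least $\rho B_w$ in some such state.
\item[(c)] Up to null sets, no other levy fixed in advance secures $\rho$ at cost $\rho B_w$. A fixed plan that delays a milestone in the absence of spillover secures no positive fraction.
\end{itemize}
\end{theorem}

Appendices~\ref{app:lemma} and~\ref{app:customers} prove the theorem and the two corollaries below.

The comparison in (a) holds state by state. People who disagree about the probability of catastrophe, or about the promise of safety research, can therefore agree on it if they accept the growth bound. Part (b) shows that uncertainty about when the danger arrives already forces the full cost. Ignorance of the technology adds nothing to it.

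\begin{corollary}[Power bounds]\label{cor:power}
Let $w(z)=z^\theta$ for $z>0$, and let $\rho=1$. For every $\theta\in[0,1]$, the cheapest fixed levy and its cost are
\begin{equation}
c(t)=\min\Big\{1,\frac B{J(t)}\Big\},\qquad C=B\Big[1+\log\frac1b\Big].
\label{eq:simple}
\end{equation}
The same is true if the technology is known to have $\delta=\chi=0$ and a concave $g$ that depends only on $s$. For fixed $\theta>1$, the cheapest fixed levy is $1-\max\{0,1-B/J(t)\}^\theta$, and it costs $\theta B\log(1/b)+O(B)$.
\end{corollary}

Once cumulative services pass $B$, rule \eqref{eq:simple} spends $B\log2$ during each doubling of $J$. The range $0\le\theta\le1$ includes technologies under which an informed regulator spends early and others under which it waits until the last moment. The commitment is the same for all of them. Rising yields make it more expensive only when they can outgrow cumulative services.

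Gan measures a commitment by its regret, the excess probability of catastrophe over the informed choice. Over the present class of states, regret singles out the same cost.

\begin{corollary}[Regret and constant shares]\label{cor:regret}
Let $w$ be a convex bound, and consider states whose technology obeys it. The levy $c^*$ never has positive regret $e^{-H^*}-e^{-H}$. For every fixed levy costing less than $B_w$, the supremum of regret is one. A constant levy secures the fraction $\rho$ if and only if it costs at least $\rho\bar J$.
\end{corollary}

\section{What to commit to when capability research may also pay}\label{sec:both}

Now let the informed regulator choose any plan with cost at most $B$ and delay at most $L$. Call such plans \emph{feasible}, and let $H^{**}$ be the infimum of their hazard. This regulator can slow down where time helps learning and move quickly where exposure is dangerous. A committing regulator does not know which capabilities are which.

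A technology is \emph{$N$-regular} if it meets three conditions:
\begin{itemize}
\item there is no spillover;
\item $g$ is continuous, nondecreasing in each argument, and concave in $s\in[s_0,1]$;
\item $e^{-N(t+F)}g$ and $e^{-N(t+F)}g_s$ are nonincreasing in $t$ and in $F$, where $g_s$ is the left derivative.
\end{itemize}
So productivity may rise with compute and capability, at a rate of at most $N$. A plan is \emph{universal} if $H\le H^{**}$ in every state with an $N$-regular technology and $h(0)=0$. The last condition says that the starting model is safe to operate.

The result uses one condition on services:
\begin{equation}
e^{-\gamma t}p(t)\le e^{-\gamma T_0}p(T_0)\qquad\text{for }0\le t\le T_0.
\label{eq:growth}
\end{equation}
It says that the service flow, relative to research capacity, is highest at completion. Define
\begin{equation}
\pi=\sqrt{i_c/i_0}-1,\qquad \bar\pi=\frac{x_0}{2\varepsilon i_0},\qquad
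B^+=B+L\,p(T_0)\max\{0,\bar\pi-\pi\}.
\label{eq:Bplus}
\end{equation}
Here $\pi$ is Gan's finishing premium, the proportional rise in services at completion, evaluated at the reference shares.

The construction has three steps.

\emph{Step 1: bound what the informed regulator can buy.} A short delay near completion costs $\pi p(T_0)$ per month. It frees research compute worth at most $\bar\pi p(T_0)$ to customers. Any surplus can be spent on safety, so the effective budget is at most $B^+$. To first order it buys at most $E=2\sqrt{i_0}\,B^+$ of extra safety compute, measured as share times months.

\emph{Step 2: arrive later and pass faster.} Pause at the start for $\tau$ months, with all compute in safety. Then run the reference path $e^{\gamma L}$ times as fast, which the growth of compute makes possible. No feasible plan crosses any capability faster.

\emph{Step 3: apply the argument of Theorem~\ref{thm:main} after the pause.} At $v$ months after the pause, set
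\begin{equation}
F=\tilde F(v)=F_0(e^{\gamma L}v),\qquad s=s_0+q(v),\qquad q(v)=\min\big\{i_0,\;E\,(1/v+N_1)\big\}.
\label{eq:plan}
\end{equation}
Research receives the share this path requires, and customers receive the rest. Equation~\eqref{eq:constants} in the appendix specifies $E$, $N_1$ and $\tau$.

\begin{theorem}[Commitment against both funding sources]\label{thm:both}
Assume \eqref{eq:growth}. Fix $N\ge0$ and the ratio $L/B>0$, and let $B\to0$.
\begin{itemize}
\item[(a)] For all small $B$, plan \eqref{eq:plan} satisfies
\[
H\le H^{**}+h(0)\,\tau
\]
in every state with an $N$-regular technology, so it is universal. Its delay is $\tau=O(B)$, and it costs at most $B^+\log(1/b)+O(B)$.
\item[(b)] Every universal plan holds capability at zero for at least $L$ months. For each positive value of $h(0)$, there is a state with an $N$-regular technology in which its hazard is at least $H^{**}+h(0)L$.
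\item[(c)] Universal plans with delay $o(B\log(1/b))$ cost at least $(1-o(1))\,B^+\log(1/b)$ if $\bar\imath>i_0$, and at least $(1-o(1))\,B\log(1/b)$ if $\bar\imath=i_0$.
\end{itemize}
The implied constants do not depend on the state.
\end{theorem}

Appendix~\ref{app:both} gives the proof.

The two sources do different jobs in this plan. Capability research supplies time, at the start, at a cost of order $B$. Customers supply the compute that accounts for the logarithm. Whether an informed regulator would have funded safety from research or from customers, this division serves.

The finishing premium sets the leading coefficient. If $\pi\ge\bar\pi$, then $B^+=B$, and matching a regulator with both sources costs the same to leading order as rule \eqref{eq:simple}. If $\pi<\bar\pi$ and customers can use freed compute, the informed regulator can convert its deadline into services, and the commitment has to match that larger budget.

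\section{The calibrated scenario}\label{sec:scenario}

In Gan's scenario, $G=\log2/6$, $\varepsilon=1/2$, $\phi(F)$ is proportional to $10^F$, and $T_0=18$ months. The reference shares are $(0.50,0.05,0.45)$. Services have $\mu=\log10$ and $\kappa=\gamma-r$, with $r=0.0025$. His thirteen technologies have
\begin{equation}
g\propto e^{(\zeta+\delta)F}\Big[\tfrac12+\tfrac12\sqrt{s/s_0}\;e^{\beta Gt}\Big],\qquad \chi\in\{0,0.2\}.
\label{eq:thirteen}
\end{equation}
In each of them, either $\beta=0$ and $0\le\zeta+\delta\le\log6$, or $\beta=1/2$ and $\zeta=\delta=0$.

\begin{proposition}[Coverage of the scenario]\label{prop:scenario}
All thirteen technologies obey the bound $w(z)=z$. The ten without spillover are $N$-regular with $N=\log6$, and condition \eqref{eq:growth} holds.
\end{proposition}

Appendix~\ref{app:scenario} verifies these claims.

At the baseline budget $b=0.115$, the factor in \eqref{eq:simple} is $3.16$. The rule costs 36 percent of takeoff-period services. Gan reports five-year services of $31.45\,\bar J$, so this is 1.2 percent of them. Without spillover, the safety share is 50 percent for about the first four and a half months. It then falls to 14.8 percent at completion, which is the share of Gan's constant customer-funded rule. A regulator held to the original budget can scale the levy down and secure the fraction $0.316$. A constant levy with that budget secures $0.115$.

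When customers can use all freed compute, $\pi=0.45$, $\bar\pi=1.11$ and $p(T_0)=5.74$, so $B^+\approx B+3.8L$. Theorem~\ref{thm:both} is asymptotic, and it gives no cost estimate at the scenario's 12-month deadline.

\section{Implementation and limits}

Rule \eqref{eq:simple} uses only the running total of reference services. The proof of Theorem~\ref{thm:main}(a) needs only that $p$ is positive and bounded. So the rule can be followed without forecasting compute growth, demand or the length of the takeoff period, although its total cost depends on them. Enforcement requires observing the customer share and the milestone dates, and checking that the remaining compute goes to safety. The spillover rate need not be measured.

The rule begins by withholding all services. If levies are capped at $\bar c>b$ for both regulators, the same argument applies with $\bar cp$ in place of $p$. The rule becomes $\min\{\bar c,B/J(t)\}$, and the factor falls to $1+\log(\bar c/b)$.

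The results have three main limits. First, they price a worst-case guarantee, and a regulator who trusts a narrower set of states may need less. Second, they retain the model's exogenous compute, its single compliant lab, its cap on the research share, and a hazard that does not depend directly on customer use. Third, Theorem~\ref{thm:both} excludes spillovers, and its plan exceeds the informed deadline by a constant factor that has not been optimized. When $\bar\imath=i_0$ and $\pi<\bar\pi$, it determines the cost only up to a constant factor.

\section{Conclusion}

When customers pay, returns diminish and yields obey a convex growth bound, a regulator can match an informed allocation of safety compute without estimating the hazard. The cheapest schedule that does so is unique and explicit. In the leading case it spends equally in each doubling of cumulative services and multiplies the budget by $1+\log(1/b)$. For small budgets and deadlines and regular technologies, a logarithmic factor also suffices against a regulator who may slow research, apart from exposure during a pause. That pause has to come at the start.

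\appendix
\section{Proofs}

\subsection{An inequality for diminishing returns}\label{app:lemma}

Both theorems rest on the following lemma.

\begin{lemma}\label{lem:main}
Let $w$ be a convex bound, let $B,Z>0$, and put $c^*(z)=1-w(z-B)/w(z)$. Let $f\ge0$ be nonincreasing in each argument on $(0,Z]\times(0,1]$. If $c:(0,Z]\to[0,1]$ is measurable and $\int_0^Zc\le B$, then
\[
\int_0^Zw(z)\int_0^{c(z)}f(z,y)\,dy\,dz\;\le\;\int_0^Zw(z)\int_0^{c^*(z)}f(z,y)\,dy\,dz.
\]
\end{lemma}

\begin{proof}
A convex bound is nondecreasing, so $0\le c^*\le1$. Write $f=\int_0^\infty\mathbf 1\{f>\nu\}\,d\nu$. For fixed $\nu$, the set $\{y:f(z,y)>\nu\}$ is an initial interval of $(0,1]$. Its length $a(z)\in[0,1]$ is nonincreasing in $z$. By Tonelli's theorem it suffices to prove
\begin{equation}
\int_0^Zw\min\{c,a\}\,dz\le\int_0^Zw\min\{c^*,a\}\,dz.
\label{eq:layer}
\end{equation}
Points where $a=0$ contribute nothing, so after reducing $Z$ we may assume $a>0$ on $(0,Z)$. Then $A(z)=\int_0^za$ is strictly increasing. Put $l(z)=A^{-1}(\max\{0,A(z)-B\})$.

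The function $\min\{c,a\}$ lies between $0$ and $a$ and has integral at most $B$. Since $w$ is nonnegative and nondecreasing, the weighted integral of such a function is largest when it equals $a$ on $[l(Z),Z]$ and zero elsewhere. Substituting $y=A(z)$ and using $w(0)=0$ gives
\[
\int_0^Za(z)\,w(l(z))\,dz=\int_0^{\max\{0,A(Z)-B\}}w(A^{-1}(y))\,dy=\int_0^{l(Z)}aw\,dz.
\]
Therefore
\begin{equation}
\int_0^Zw\min\{c,a\}\,dz\le\int_{l(Z)}^Zaw\,dz=\int_0^Za(z)\big[w(z)-w(l(z))\big]\,dz.
\label{eq:slide}
\end{equation}

Fix $z\in(0,Z)$ and write $a=a(z)$. Monotonicity of $a(\cdot)$ gives $a\,[z-l(z)]\le A(z)-A(l(z))\le B$, so $w(l(z))\ge w(z-B/a)$. Since $z-B=a(z-B/a)+(1-a)z$, convexity gives $w(z-B)\le a\,w(z-B/a)+(1-a)w(z)$. Together these imply
\[
a\big[w(z)-w(l(z))\big]\le w(z)-w(z-B)=w(z)c^*(z).
\]
The left side is also at most $a\,w(z)$. So the last integrand in \eqref{eq:slide} is at most $w\min\{c^*,a\}$, which proves \eqref{eq:layer}.
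\end{proof}

\subsection{When customers pay}\label{app:customers}

A levy $c$ adds the knowledge $X_c(t)=e^{-\delta F_0(t)}\int_0^tY(v,c(v))\,dv$ to that of the reference. Its hazard is $H(c)=\int e^{-X_c}\,d\Lambda$. Here $\Lambda$ is the measure of reference hazard on $[0,T_0]$, with danger after completion as an atom at $T_0$. Its total mass is $H_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $c$ cost at most $B$. Change variables to $z=J(v)$, so that $dz=p\,dv$. By \eqref{eq:bound} and Lemma~\ref{lem:main} with $Z=J(t)$, we have $X_{c^*}(t)\ge X_c(t)$ for every $t$. The function $Y$ is concave in the levy and zero at zero, so $X_{\rho c^*}\ge\rho X_{c^*}\ge\rho X_c$. H\"older's inequality gives
\[
H(\rho c^*)\le\int e^{-\rho X_c}\,d\Lambda\le H_0^{1-\rho}H(c)^\rho.
\]
Taking the infimum over $c$ gives \eqref{eq:secure}. The same change of variables shows that the cost is $\rho B_w$.

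(b) Take $\delta=\chi=0$, no learning at $s_0$, and $Y(t,c)=p(t)w(J(t))\,c$. This defines a technology because $s(c)$ is strictly increasing, and it obeys $w$ with $f=1$. Let $M=\sup Y$. Call the state with this technology, $h=k=0$ and $\Phi=1$ the \emph{quiet state}. Let $\hat c(z)$ be the rule's expected levy in that state at the date $J^{-1}(z)$.

Fix $t<T_0$, put $z=J(t)$, and take a small $\eta>0$. In the \emph{window state}, $h=0$, $\Phi=0$, and $k$ is chosen so that $k(F_0)\dot F_0$ equals $1/\eta$ on $[t,t+\eta]$ and zero elsewhere. Then $H_0=1$. The informed regulator can set $c=1$ while $z-B\le J\le z$. So $H^*\le e^{-V(z)}$, where
\[
V(z)=\int_{z-B}^zw=\int_0^zwc^*.
\]
Before $t$ the rule sees the same history as in the quiet state, so its expected knowledge at $t$ is $\int_0^zw\hat c$. It adds at most $M\eta$ during the window. By Jensen's inequality and \eqref{eq:secure},
\[
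\exp\Big(-\int_0^zw\hat c-M\eta\Big)\le\mathbb EH\le e^{-\rho V(z)}.
\]
Letting $\eta\to0$, and using continuity at $\bar J$,
\begin{equation}
U(z)=\int_0^zw\,(\hat c-\rho c^*)\ge0\qquad\text{for }0\le z\le\bar J.
\label{eq:U}
\end{equation}
Since $|U(z)|\le z\,w(z)$, integration by parts has no boundary term at zero and gives
\begin{equation}
\int_0^{\bar J}\hat c\,dz-\rho B_w=\int_0^{\bar J}\frac{U'}w\,dz=\frac{U(\bar J)}{w(\bar J)}+\int_0^{\bar J}\frac{U\,w'}{w^2}\,dz.
\label{eq:parts}
\end{equation}
The right side is nonnegative, and $\int\hat c$ is the expected cost in the quiet state.

(c) A convex bound has $w'(z)\ge w(z)/z>0$ for almost every $z>0$. So if a fixed levy secures $\rho$ at cost $\rho B_w$, then \eqref{eq:U} and \eqref{eq:parts} force $U=0$, and the levy equals $\rho c^*$ almost everywhere. For the last claim take $g=0$, $\chi=0$, $h=1$ and $k=\Phi=0$. Then $H=T$ and $H_0=H^*=T_0$. By \eqref{eq:clock}, $T\le T_0$ requires $m=1$ almost everywhere.
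\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
A technology that obeys $z^\theta$ also obeys every higher power. A technology with a concave $g$ that depends only on $s$ obeys $z^0$, because $s(c)$ is concave and $p$ is increasing. (If such a $g$ jumps at $s_0$, approximate it from below by continuous concave functions.) So Theorem~\ref{thm:main}(a) with $w(z)=z$ shows that \eqref{eq:simple} suffices in every case with $\theta\le1$. Its cost is $B+\int_B^{\bar J}(B/z)\,dz=B[1+\log(1/b)]$.

For necessity, fix $0<t<T_0$ and put $a=\min\{1,B/J(t)\}$. Take $\delta=\chi=0$ and $g=\min\{s,s(a)\}-s_0$. The levy $a$ on $[0,t]$ is affordable and gives the largest knowledge possible at $t$. The window states force the rule to reach that knowledge too, so its levy is at least $a$ almost everywhere on $[0,t]$. Applying this to every rational $t$ shows that the levy is at least \eqref{eq:simple} almost everywhere.

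For $\theta>1$ the bound is convex and Theorem~\ref{thm:main} applies. The cost follows from $\theta y-\theta^2y^2/2\le1-(1-y)^\theta\le\theta y$ with $y=B/z\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
The first claim is Theorem~\ref{thm:main}(a). Let a fixed levy $\hat c$ cost less than $B_w$, and define $U$ as in \eqref{eq:U} with $\rho=1$. By \eqref{eq:parts}, $U(z)<0$ for some $z$. Multiply the technology in the proof of part (b) by $n\,\mathbf 1\{J(t)\le z\}$, which preserves \eqref{eq:bound}. Take $h=k=0$ and $\Phi=\exp(n[V(z)+U(z)/2])$. As $n\to\infty$, we have $H^*\le e^{nU(z)/2}\to0$ and $H(\hat c)=e^{-nU(z)/2}\to\infty$. So regret tends to one.

A constant levy of at least $\rho$ is at least $\rho c^*$ everywhere, so it secures $\rho$. A smaller one violates \eqref{eq:U} at $z=B$, because $c^*=1$ on $(0,B]$.
\end{proof}

\subsection{When capability research may also pay}\label{app:both}

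Set $F_0=1$ after $T_0$. Every plan has $F\le F_0$ and $T\ge T_0$. Its cost is the sum of an inference term, a quality term and a finishing term:
\begin{align}
C={}&\int_0^Te^{\kappa t+\mu F/2}\Big(\sqrt{i_0}-\sqrt{\min\{i,\bar\imath\}}\Big)dt
+\sqrt{i_0}\int_0^Te^{\kappa t}\big(e^{\mu F_0/2}-e^{\mu F/2}\big)dt\nonumber\\
&+\pi\,p(T_0)\int_{T_0}^Te^{\kappa(t-T_0)}dt.
\label{eq:cost}
\end{align}

\begin{lemma}\label{lem:compute}
Assume \eqref{eq:growth}. There is a constant $K$ such that every plan with $\Delta=T-T_0\le1$ satisfies
\[
\frac1{2\sqrt{i_0}}\int_0^T(s-s_0)\,dt\le C+(\bar\pi-\pi)\,p(T_0)\,\Delta+K\Delta^2.
\]
\end{lemma}

\begin{proof}
Concavity of the square root gives $\sqrt{i_0}-\sqrt{\min\{i,\bar\imath\}}\ge(i_0-i)/(2\sqrt{i_0})$. Also $i_0-i=(s-s_0)-(x_0-x)$, and $x_0-x=x_0(1-m^{1/\varepsilon})\le x_0(1-m)/\varepsilon$. Since $e^{\kappa t+\mu F/2}\ge1$, the inference term is at least
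\[
\frac1{2\sqrt{i_0}}\int_0^T(s-s_0)\,dt-\bar\pi\int_0^T\sqrt{i_0}\,e^{\kappa t+\mu F/2}(1-m)\,dt.
\]
By $F\le F_0$ and \eqref{eq:growth}, we have $\sqrt{i_0}\,e^{\kappa t+\mu F/2}\le e^{\kappa\Delta}p(T_0)e^{\gamma(t-T_0)}$ on $[0,T]$. With \eqref{eq:clock}, the last integral is at most $p(T_0)\Delta e^{(\kappa+\gamma)\Delta}$. The quality term is nonnegative, and the finishing term is at least $\pi p(T_0)\Delta$.
\end{proof}

The constants of plan \eqref{eq:plan} are
\begin{equation}
\begin{gathered}
E=2\sqrt{i_0}\,(B^++KL^2),\qquad N_1=N(1+2\max u_0),\qquad \Omega=e^{N(T_0+2)},\\
L'=L+(1-e^{-\gamma L})T_0,\qquad v_1=2E/i_0,\qquad \tau=\Omega\,(L'+v_1).
\end{gathered}
\label{eq:constants}
\end{equation}
Take $B$ small enough that $L\le1$, $e^{\gamma L}\le2$ and $EN_1\le i_0/2$. Then $q(v)=E(1/v+N_1)$ for $v\ge v_1$. By Lemma~\ref{lem:compute}, every feasible plan has $\int(s-s_0)\,dt\le E$.

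\begin{proof}[Proof of Theorem~\ref{thm:both}(a)]
\emph{Step 1: the plan can be carried out.} After the pause it passes capability $F$ at the date $\tau+e^{-\gamma L}t_0(F)$, with pace $\hat u(F)=e^{\gamma L}u_0(F)$. It is then $d=\tau-(1-e^{-\gamma L})t_0(F)$ months late, and $L\le d\le\tau$ because $\tau\ge L'$. By \eqref{eq:clock} it needs $m=e^{\gamma(L-d)}\le1$. So $x\le x_0$ and $i\ge i_0-q\ge0$. Its delay is $\tau=O(B)$.

\emph{Step 2: it has more knowledge at every capability.} Fix an $N$-regular technology and put $g_1=g(0,0,1)$. Regularity gives $g\le\Omega g_1$ at all dates up to $T_0+1$. Take a feasible plan $(F,s)$ and a date $t\le T$. Put $Z=e^{-\gamma L}t_0(F(t))$, so that $\tilde F(Z)=F(t)$ and $0\le t-Z\le L'$. Since $F\le F_0\le\tilde F$ and $g$ is nondecreasing in capability,
\begin{equation}
\int_0^tg\big(v,F(v),s(v)\big)dv\le\int_0^Zg\big(v,\tilde F(v),s(v)\big)dv+\Omega L'g_1.
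\label{eq:compare}
\end{equation}
If $Z>0$, apply Lemma~\ref{lem:main} on $(0,Z]$ with budget $E/(1-s_0)$ and
\[
c=\frac{s-s_0}{1-s_0},\qquad w(v)=ve^{N_1v}\ \ (v>0),\qquad
f(v,y)=\frac{(1-s_0)\,g_s\big(v,\tilde F(v),s_0+(1-s_0)y\big)}{w(v)}.
\]
The function $f$ is nonincreasing in $y$ by concavity. It is nonincreasing in $v$ by regularity, since $N(1+d\tilde F/dv)\le N_1$. Convexity of $w$ gives
\[
(1-s_0)\,c^*(v)\le E\,w'(v)/w(v)=E(1/v+N_1),
\]
which equals $q(v)$ for $v\ge v_1$. Dates before $v_1$ contribute at most $\Omega v_1g_1$. So the right side of \eqref{eq:compare} is at most
\[
\int_0^Zg\big(v,\tilde F(v),s_0+q(v)\big)dv+\tau g_1.
\]
This bound is immediate if $Z=0$. Because $g$ is nondecreasing in time, plan \eqref{eq:plan} accumulates at least $\tau g_1$ during its pause, and at least the displayed integral in the next $Z$ months. The factor $e^{-\delta F}$ in \eqref{eq:knowledge} is the same for both plans at the same capability. Hence $S(t)\le\hat S(F(t))$, where $\hat S(F)$ is the knowledge of plan \eqref{eq:plan} at the date $\tau+e^{-\gamma L}t_0(F)$.

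\emph{Step 3: it has less hazard after the pause.} By \eqref{eq:clock}, the feasible plan has $\dot F\le\hat u(F)$. Its hazard is therefore at least
\[
\int_0^T\Big[\frac{h(F)}{\hat u(F)}+k(F)\Big]e^{-\hat S(F)}\dot F\,dt+\Phi e^{-\hat S(1)}
=\int_0^1\Big[\frac h{\hat u}+k\Big]e^{-\hat S}\,dF+\Phi e^{-\hat S(1)}.
\]
The right side is the hazard that plan \eqref{eq:plan} incurs after its pause. The pause adds at most $h(0)\tau$. Taking the infimum over feasible plans gives the stated inequality.

\emph{Step 4: its cost.} Since the delay is $\tau$, the quality and finishing terms of \eqref{eq:cost} are $O(\tau)$, as is the inference term during the pause. At $v$ months after the pause, $e^{\kappa t+\mu F/2}=1+O(\tau+v)$. Using $1-\sqrt{1-y}\le(y+y^2)/2$ on $[0,1]$,
\[
\sqrt{i_0}-\sqrt{\min\{i,\bar\imath\}}\le\sqrt{i_0}-\sqrt{i_0-q}\le\frac q{2\sqrt{i_0}}+\frac{q^2}{2i_0^{3/2}}.
\]
On $[0,T_0]$ we have $\int q=E\log(1/E)+O(E)$, while $\int vq$ and $\int q^2$ are $O(E)$. Hence
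\[
C\le\frac E{2\sqrt{i_0}}\log\frac1E+O(B)=B^+\log\frac1b+O(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}(b)]
Let a universal plan complete at $\hat T$, and set $\delta=0$ in the states below. First take $g=0$, $h=\mathbf 1\{F>0\}$ and $k=\Phi=0$. The reference is feasible and has hazard $T_0$. So the universal plan spends at most $T_0$ months with $0<F<1$.

Next take $g=1$, $h=k=0$ and $\Phi=1$. Hazard is $e^{-T}$, so $\hat T$ is at least the completion date of every feasible plan. Consider the plan that follows the reference until $T_0-\eta$, uses the shares $(0,s_0,1-s_0)$ for $L$ months, and then resumes the reference shares. Its delay is $L$, and it completes between $T_0+L-\eta$ and $T_0+L$. As $\eta\to0$, its service flow while stopped tends to that of the finished reference, so its cost tends to zero. It is therefore feasible for small $\eta$, and $\hat T\ge T_0+L$.

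So the universal plan spends at least $L$ months at $F=0$. In the state with $g=0$, $k=\Phi=0$ and constant $h$, its excess hazard is $h(0)(\hat T-T_0)\ge h(0)L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}(c)]
Put $B^\dagger=B^+$ if $\bar\imath>i_0$, and $B^\dagger=B$ otherwise.

\emph{Step 1: the informed regulator can spend $B^\dagger-o(B)$ at the start.} This needs proof only if $\bar\imath>i_0$ and $\bar\pi>\pi$. From the date $T_0-\sqrt L$, hold $m$ at the constant value that completes at $T_0+L$. Keep $s=s_0$ and give customers the freed compute. By \eqref{eq:clock}, $1-m=(1+o(1))\sqrt L$.

The lateness $d=t-t_0(F)$ satisfies $\dot d=1-me^{\gamma d}$, which for small $L$ is positive whenever $d\le2L$. Since $d$ ends at $L$, it never exceeds $L$, and the deadline is met. The freed share is $(1+o(1))x_0\sqrt L/\varepsilon$, which is eventually below $\bar\imath-i_0$. It lasts $\sqrt L+L$ months, so the inference term of \eqref{eq:cost} is $-\bar\pi p(T_0)L+o(L)$. The quality term is $O(L^{3/2})$, and the finishing term is $\pi p(T_0)L+o(L)$. The slowdown therefore lowers cost by $B^+-B+o(B)$. It can be combined with any levy that ends before it begins.

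\emph{Step 2: a universal plan must supply safety compute at every time scale.} Let $\hat s$ be its safety share and $\hat L$ its delay. Write $\ell=\log(1/b)$, fix $\eta\in(0,1)$, and put $E'=2(1-\eta)\sqrt{i_0}\,B^\dagger$. For $u\in[B\ell^2,1/\ell]$, let $a=E'/u$. Both $u$ and $a$ tend to zero uniformly over this range. Moving the share $a$ from customers to safety on $[0,u]$ costs
\[
J(u)\big(1-\sqrt{1-a/i_0}\big)=(1-\eta+o(1))\,B^\dagger.
\]
By Step 1, this is part of a feasible plan for small $B$.

Take $\delta=0$ and $g=\min\{s-s_0,a\}$, which is $N$-regular. Let all hazard be step risk on a short interval just above $F_0(u)$. The feasible plan meets it with knowledge $au$. Shrinking the interval, universality implies
\[
\int_0^{u+\hat L}\min\{\hat s-s_0,a\}\,dt\ge au.
\]
The integrand is at most $a$ outside $[(1-\eta)u,u]$. Since $\hat L/u\to0$ uniformly,
\[
\int_{(1-\eta)u}^u(\hat s-s_0)\,dt\ge a(\eta u-\hat L)=(\eta-o(1))\,E'.
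\]

\emph{Step 3: add the scales.} The points $u=(1-\eta)^j/\ell$ that lie in $[B\ell^2,1/\ell]$ give $(1-o(1))\,\ell/|\log(1-\eta)|$ nonoverlapping intervals. Summing over them and applying Lemma~\ref{lem:compute} to the universal plan,
\[
C\ge(1-o(1))\,\frac{\eta(1-\eta)}{|\log(1-\eta)|}\,B^\dagger\ell-O(\hat L).
\]
Now $\hat L=o(B\ell)$, and the fraction tends to one as $\eta\to0$.
\end{proof}

\subsection{The calibrated scenario}\label{app:scenario}

\begin{proof}[Proof of Proposition~\ref{prop:scenario}]
The spillover rate $0.2$ is below $x_0/(1-s_0)$. By \eqref{eq:thirteen},
\[
Y(t,c)\propto e^{(\zeta+\delta)F_0(t)+\beta Gt}\big(\sqrt{s(c)}-\sqrt{s_0}\big).
\]
The last factor is increasing and concave in $c$. So \eqref{eq:bound} holds with $w(z)=z$ if the exponential factor divided by $pJ$ is nonincreasing, that is, if
\begin{equation}
(\zeta+\delta-\mu/2)\,\dot F_0+\beta G\le\kappa+p/J.
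\label{eq:check}
\end{equation}
If $\beta=1/2$ and $\zeta=\delta=0$, this follows from $p/J\ge\kappa$ and $G/2<0.058<2\kappa$.

Now let $\beta=0$ and $\zeta+\delta\le\log6$. Put $y=10^{-F_0/2}$ and $D=(2^{3/2}-1)/0.9$. The reference path satisfies $e^{\gamma t}=1+D(1-y^2)$. Therefore
\[
\dot F_0=\frac{\gamma e^{\gamma t}}{D\mu y^2},\qquad p=\frac{\sqrt{i_0}\,e^{(\gamma-r)t}}y,\qquad
J\le\sqrt{i_0}\int_0^t\frac{e^{\gamma v}}{y(v)}\,dv=\frac{2\sqrt{i_0}\,D(1-y)}\gamma.
\]
Multiplying \eqref{eq:check} by $Dy^2/(\gamma e^{\gamma t})$, it suffices to show
\[
\log_{10}6-\frac12\le\frac\kappa\gamma\,Dy^2e^{-\gamma t}+\frac{e^{-rt}\,y}{2(1-y)}.
\]
Both terms on the right decrease with $t$. At $t=18$, where $y^2=0.1$ and $e^{\gamma t}=2^{3/2}$, they exceed $0.068$ and $0.221$. The left side is below $0.279$.

Regularity with $N=\log6$ follows from \eqref{eq:thirteen}, since $\zeta+\delta$ and $\beta G$ lie in $[0,\log6]$. Finally, $e^{-\gamma t}p(t)$ grows at the rate $\mu\dot F_0/2-r\ge\gamma/(2D)-r>0$, which gives \eqref{eq:growth}.
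\end{proof}

\end{document}
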